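# THE POLYTOPE SLIDING AND DEFORMATION ALGORITHM WITH EXACT CLOSEST POINTS SIMULATES TURING MACHINES ON A FIXED CONSTRAINT SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming algorithm of Sherali, Choi and Sen separates a polytope from the origin by means of a closest point, rotates the separating hyperplane by a Gauss–Seidel heuristic, and deforms the polytope. We study it on feasible problems, in exact arithmetic and with exact closest points. If the rotation is omitted, or is performed optimally, the number of iterations is bounded in terms of the number of variables. For the heuristic rotation, we construct a single integer constraint system on which the algorithm simulates a universal Turing machine, one step per iteration. The input and a time limit are written in the costs. Estimating the iteration count on this system is therefore EXPTIME-hard, and its boundedness along a ray of cost vectors is undecidable, although the same instances take four iterations without rotation. These results hold for all tie-breaking rules and all tolerances up to 1/2. For a second fixed system, it is undecidable whether repeating the heuristic indefinitely leads to an optimal rotation.

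**Key words:** linear programming, exterior point method, coordinate ascent, lower bounds, undecidability.

## 1. Introduction.

Let $A=[a_1,\dots,a_n]$ have $m$ rows, and let the problem to be solved be

$$\text{Minimize }\{cy:\ Ay=b,\ y\ge 0\}.\tag{1.1}$$

Sherali, Choi and Sen (1997) bound the sum of the variables by a number $Q$ and pass to Karmarkar's form

$$\textbf{LP}:\quad\text{Minimize }\Big\{\sum_{j=0}^{n+1}c_j\lambda_j:\ \sum_{j=0}^{n+1}g_j\lambda_j=0,\ \sum_{j=0}^{n+1}\lambda_j=1,\ \lambda\ge0\Big\}.\tag{1.2}$$

Here $g_0=(-b,-Q)$, $g_j=(a_j,1)$ for $1\le j\le n$, $g_{n+1}=(0,1)$, and $c_0=c_{n+1}=0$. We write $z^*$ for the optimal value of LP and $\rho=c_{\max}-c_{\min}$ for the range of its costs.

Their Algorithm PSDA works with the convex hull of the columns $g_j$, each lifted to a height given by its reduced cost. A closest point routine supplies a hyperplane that separates this polytope from the origin. The hyperplane is rotated about a vertex to improve the resulting lower bound, and the polytope is then slid and deformed. Finding the best rotation is another linear program, called SP, which they treat by one pass of coordinate ascent. They prove that the overall method converges, but give no iteration bound for it.

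We ask how informative such a bound could be. Unless stated otherwise, LP is feasible, arithmetic is exact, and the routine returns the exact closest point. This output meets their specification for every value of the accuracy parameter $\mu$, and it is forced when $\mu=1$. In the negative results, the stopping tolerances $\varepsilon$ and $\delta$ may be any numbers in $[0,1/2]$, which includes the values used in their experiments.

Our main result is an integer pair $(A,b)$ on which PSDA, with $Q=2$, simulates a universal Turing machine. The costs specify the input and a time limit. If the machine halts after $T$ steps and within the limit, PSDA takes exactly $T+1$ iterations. The table shows that the heuristic rotation is responsible. In it, $\gamma>0$ depends only on $A$, $b$ and $Q$.

| Rotation | Iterations on any feasible LP | Iterations on our instances |
|---|---|---|
| None | at most $2^{n+2}$ | $4$ |
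| Optimal | at most $n+3$ | $2$ |
| Gauss–Seidel | at most $2+\rho/\gamma$ | $T+1$, or $\Omega(\rho)$ if the machine never halts |

It follows, without any complexity assumption, that no iteration bound computable in polynomial time is tight to within a polynomial, even for this one constraint system. Additional passes of coordinate ascent do not help.

Repeated projection onto a polyhedron is also the basis of the LP-Newton method of Fujishige *et al.* (2009) and of its variants (Kitahara and Sukegawa, 2019; Li *et al.*, 2026). The closest earlier hardness results concern the simplex method. Disser and Skutella (2015) showed that its path can solve NP-hard problems. Predicting the path is PSPACE-complete for a specially designed pivoting rule (Adler *et al.*, 2014) and for Dantzig's rule (Fearnley and Savani, 2015). Chatziafratis *et al.* (2019) obtained an analogue for online gradient descent. These results exclude efficient prediction provided that P $\ne$ PSPACE. The simplex results also need growing dimensions, since a fixed system has a fixed number of bases. We know of no earlier result of this kind for a linear programming algorithm on a fixed constraint system.

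Two ingredients are borrowed. The evaluation of circuits by linear inequalities goes back to Dobkin *et al.* (1979). For the simulation of Turing machines by piecewise linear maps we follow Koiran *et al.* (1994) and Siegelmann and Sontag (1995). Our contribution is to make the projection and the rotation iterate such a map exactly, and to let the map decide when the algorithm stops.

Section 2 restates the algorithm and proves the upper bounds. Section 3 builds the linear program, and Section 4 follows the algorithm on it. Section 5 derives the hardness results, and Section 6 treats the repeated rotation of a single hyperplane.

## 2. The algorithm in the dual space.

For $\pi\in\mathbb R^{m+1}$, define

$$\varphi_j(\pi)=c_j-\pi\cdot g_j,\qquad \varphi(\pi)=\min_j\varphi_j(\pi),\qquad I(\pi)=\{j:\varphi_j(\pi)=\varphi(\pi)\}.$$

By duality, $\max\varphi=z^*$. The *cell* of column $j$ is the polyhedron $\{\pi:j\in I(\pi)\}$. At iteration $k$, the algorithm holds a dual vector $\pi^k$, the bound $z^k=\varphi(\pi^k)$, and the polytope

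$$X^k=\operatorname{conv}\{\nu_0^k,\dots,\nu_{n+1}^k\},\qquad \nu_j^k=\big(\varphi_j(\pi^k)-z^k,\ g_j\big).$$

Write a vector of this space as $\beta=(\beta_1,\beta_2)$, where $\beta_1$ is the height. If $\beta_1>0$, then

$$\beta\cdot\nu_j^k=\beta_1\big(\varphi_j(\pi^k-\beta_2/\beta_1)-z^k\big).\tag{2.1}$$

Thus the normals $\beta$ that support $X^k$ at $\nu_j^k$ correspond to the points of the cell of $j$, and Problem SP maximizes $\varphi_j$ over that cell. Changing one component of $\beta_2$ changes one component of the dual vector. The algorithm of Sherali *et al.* (1997, Sections 3 and 5) therefore reads as follows.

**Algorithm PSDA (exact closest points)**

**Initialization:** Let $\pi^1=0$, $z^1=c_{\min}$ and $k=1$.

**Step 1 (Closest point):** Find the point $\bar x$ of $X^k$ closest to the origin. Stop if $\|\bar x\|^2\le\varepsilon$. Otherwise, form the *trial point* $\hat\pi=\pi^k-\bar x_2/\bar x_1$ and choose any *hinge* $j\in I(\hat\pi)$.

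**Step 2 (Rotation):** Starting from $\hat\pi$, visit the coordinates in order, skipping those on which $\varphi_j$ does not depend. Move each in the direction that increases $\varphi_j$, as far as the cell of $j$ permits. This is one *pass*. Call the result $\pi^{k+1}$.

**Step 3 (Sliding and deformation):** Let $z^{k+1}=\varphi(\pi^{k+1})$. Stop if $z^{k+1}-z^k<\delta$. Otherwise, begin iteration $k+1$.

We count one iteration for each execution of Step 1. Since $(z^*-z^k,0)\in X^k$, we have $\bar x_1(z^*-z^k)\ge\|\bar x\|^2$. Hence $\bar x_1>0$ unless $\bar x=0$, and $\bar x=0$ holds exactly when $z^k=z^*$. Also, $\varphi\le z^*\le c_{\max}$. The infeasibility exits of the original algorithm are thus never needed. (The original tests the sign of $\bar x_1$ before the norm. This affects only the message issued when $\bar x=0$.)

**Lemma 1.** *Let $x=\sum_j\lambda_j\nu_j^k$ be a convex combination with $x_1>0$, and let $\hat\pi=\pi^k-x_2/x_1$. Then $x$ is the closest point if and only if every $j$ with $\lambda_j>0$ lies in $I(\hat\pi)$. In that case, $\varphi(\hat\pi)-z^k=\|x\|^2/x_1\ge\|x\|$.*

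*Proof.* The point $x$ is closest if and only if $x\cdot\nu_j^k\ge\|x\|^2$ for all $j$. The $\lambda$-average of these inner products equals $\|x\|^2$. Both assertions now follow from (2.1). ∎

Let $\gamma$ be the least positive distance from the origin to the convex hull of a subset of the $g_j$.

**Theorem 1** (Upper bounds). *For a feasible LP, exact closest points and any $\varepsilon,\delta\ge0$, the number $K$ of iterations satisfies*

(a) *$K\le2^{n+2}$ if the rotation is omitted, so that $\pi^{k+1}=\hat\pi$;*

(b) *$K\le n+3$ if SP is solved to optimality;*

(c) *$K\le2+\rho/\gamma$ for any rotation that does not decrease $\varphi$.*

*Proof.* Let $\eta(\pi)$ be the distance from the origin to $\operatorname{conv}\{g_j:j\in I(\pi)\}$. It vanishes exactly when $\pi$ is optimal. The columns in $I(\pi^k)$ have height zero, so Lemma 1 gives, whenever $\bar x\neq0$,

$$\eta(\hat\pi)\le\|\bar x_2\|<\|\bar x\|\le\eta(\pi^k).\tag{2.2}$$

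(a) By (2.2), no set $I(\pi^k)$ recurs. This is the usual finiteness argument for nearest point methods (see Wolfe, 1976).

(b) Once $j$ has served as the hinge, the bound equals the maximum of $\varphi$ on its cell. Later trial points have larger values, so no hinge recurs.

(c) The trial points of the first $K-2$ iterations are not optimal. By Lemma 1 and (2.2), each of these iterations gains at least $\gamma$. The total gain is at most $\rho$. ∎

## 3. Construction of the linear program.

Call $F:\mathbb R^d\to\mathbb R^d$ *piecewise linear* if it is composed of rational affine maps, minima and maxima. Such a map can be computed by a sequence of gates

$$w_i=\omega_i\quad(i\le d),\qquad w_i=\min\{L_{i1}(w),L_{i2}(w)\}\quad(d<i\le r),\tag{3.1}$$

where each $L_{il}$ is a rational affine function of $w_1,\dots,w_{i-1}$ whose linear coefficients are *nonpositive*. Indeed, we may keep the negative of every gate as another gate, and use $\max\{x,x'\}=-\min\{-x,-x'\}$. We arrange that $r\ge3d$, that $w_{d+i}=-w_i$ for $i\le d$, and that the last $d$ gates equal $F(\omega)$.

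Let $W(\omega)\in\mathbb R^r$ be the vector of gate values. Fix an even integer $M$ that exceeds the Lipschitz constant of $W$ in the maximum norm. For use in Section 6, we also require $M>3\|W(\omega)\|_\infty$ on $[0,1]^d$.

We shall simulate an orbit $\omega^{k+1}=F(\omega^k)$ whose last coordinate signals halting. Assume that, for some $T$ with $2\le T\le\infty$,

$$\omega_d^k=0\ \text{ and }\ \|\omega^{k+1}-\omega^k\|_\infty\le1\ \text{ for }0\le k<T,\qquad \omega_d^T=1\ \text{ if }T<\infty.\tag{3.2}$$

Write $\pi=(u,\sigma)$, where $u$ belongs to the rows of $A$. We take $m=r+6$ and order these rows as

$$u=(t_1,t_2;\ v_1,\dots,v_r;\ s_1,s_2;\ p_1,p_2).$$

Put $t=t_1+t_2$. We call $v_i$ a *register*, and define its *content* as

$$w_i(u)=W_i(\omega^0)+v_i-(M/2+1)\,t.\tag{3.3}$$

The following affine functions of $u$ are called *walls*:

$$L_{il}(w)-w_i\qquad(d<i\le r,\ l=1,2),\tag{3.4a}$$

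$$w_{r-d+i}+M-w_i\qquad(i\le d),\tag{3.4b}$$

$$8t_2-t_1-s_1,\qquad 8t_1-t_2-s_2,\tag{3.4c}$$

$$4t-p_1-p_2-2w_r.\tag{3.4d}$$

Let $D$ be a positive common denominator of their linear coefficients. Next, define

$$h_1=(1,0;\ 1,\dots,1;\ 1,1;\ 1,2),\qquad h_2=(0,1;\ 1,\dots,1;\ 1,1;\ 2,1),$$

and $\bar h=(h_1+h_2)/2$. Then

$$\|h_i\|^2=r+8,\qquad h_1\cdot h_2=r+6,\qquad h_i\cdot\bar h=r+7.\tag{3.5}$$

A column of (1.1) is determined by its reduced cost $f_j(u)=c_j-a_j\cdot u$. Given a parameter $R>0$, we use the columns

$$\begin{aligned}&f_1=h_1\cdot u-R-1,\qquad f_2=h_2\cdot u-R+1,\\&f_1+D\ell\ \text{ and }\ f_2+D\ell\quad\text{for every wall }\ell,\\&f_n=-f_1-f_2.\end{aligned}\tag{3.6}$$

Finally, let $b=h_1+h_2$ and $Q=2$. With $f_{n+1}=0$, we have

$$\varphi_0=b\cdot u+2\sigma,\qquad \varphi_j=f_j(u)-\sigma\quad(j\ge1).$$

The pair $(A,b)$ is integral and depends only on $F$. The costs have the form

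$$c=c^0(\omega^0)+Rc^1,\qquad c^1=(-1,\dots,-1,2),\tag{3.7}$$

where $c^0$ is a fixed piecewise linear function. Since $a_n=b$, the $n$th unit vector is feasible in (1.1), with cost $2R$. Hence LP is feasible and $z^*\le2R/3$. We abbreviate $\bar f=(f_1+f_2)/2=\bar h\cdot u-R$.

The construction works as follows. The dual function has a ridge $f_1=f_2$ that leads to an optimum. From a point beside the ridge, Step 1 makes a short move onto it and lowers the contents of all registers. Step 2 raises the registers until they meet the walls, which evaluates $F$, and then leaves the ridge again. The halting signal suppresses this last move.

## 4. Simulation by the overall algorithm.

Throughout this section, $\varepsilon,\delta\in[0,1/2]$, and $\pi^k=(u^k,\sigma^k)$.

**Lemma 2** (Closest point step). *Suppose that $z^k=\varphi_i(\pi^k)$ and $f_{3-i}(u^k)=f_i(u^k)+2$ for some $i\in\{1,2\}$. Let*

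$$\hat u=u^k+(3h_i+h_{3-i})/2.$$

*If every wall is positive at $\hat u$ and $f_1(\hat u)<\min\{0,f_n(\hat u)\}$, then $\hat\pi=(\hat u,\sigma^k-2)$ and $I(\hat\pi)=\{1,2\}$. The algorithm does not stop in iteration $k$.*

*Proof.* Consider the point

$$x=\tfrac34\nu_i^k+\tfrac14\nu_{3-i}^k=\big(\tfrac12,\ -(3h_i+h_{3-i})/4,\ 1\big).$$

Its trial point is $(\hat u,\sigma^k-2)$. By (3.5), moving there raises $f_i$ by $2r+15$ and $f_{3-i}$ by $2r+13$, so the two become equal. The function $\varphi_0$ rises by $4r+24$, while $\varphi_i$ rises by only $2r+17$. Thus column 0 is not a minimizer, and the hypotheses exclude all columns $j\ge3$. By Lemma 1, $x$ is the closest point. Both $\|x\|$ and the gain exceed 1, so neither stopping test applies. ∎

The move from $u^k$ to $\hat u$ adds $1/2$ to one of $t_1,t_2$ and $3/2$ to the other. It adds 2 to each register and to each of $s_1,s_2$, and it adds 6 to $p_1+p_2$.

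Say that $u$ is *at rest with* $\omega$ if $w(u)=W(\omega)$ and the walls (3.4c) and (3.4d) vanish at $u$.

**Lemma 3** (Rotation step). *Let $1\le k<T$. Suppose that $u^k$ is at rest with $\omega^{k-1}$, that $\bar f(u^k)<-\Gamma$, where $\Gamma=27+r(2M+2)$, and that the first sentence of Lemma 2 holds. Then the algorithm does not stop in iteration $k$, and the hinge $j$ is 1 or 2. For either choice, $u^{k+1}$ is at rest with $\omega^k$, and*

$$z^{k+1}=\varphi_j(\pi^{k+1}),\qquad (f_{3-j}-f_j)(u^{k+1})=2-2\omega_d^{k+1},\qquad \bar f(u^{k+1})\le\bar f(u^k)+\Gamma.$$

*Further passes would leave $\pi^{k+1}$ unchanged.*

*Proof.* We first disregard columns $n$ and $n+1$, and check at the end that they never interfere.

By (3.3), the move to $\hat u$ lowers every content by $M$. By (3.2) and the choice of $M$,

$$w_i(\hat u)=W_i(\omega^{k-1})-M<W_i(\omega^k)\qquad(1\le i\le r).\tag{4.1}$$

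At $\hat u$, the walls (3.4a) are at least $M$, the walls (3.4b) are at least $M-1$, the walls (3.4c) are at least $1/2$, and (3.4d) equals $2+2M$. Lemma 2 therefore gives $j\in\{1,2\}$.

The cell of $j$ requires $f_j\le f_{3-j}$, nonnegative walls, and $\varphi_j\le\varphi_0$. Since $h_j\ge0$, the pass can only increase coordinates of $u$. The gradient of $\varphi_0-\varphi_j$ with respect to $u$ is $h_{3-j}\ge0$, so column 0 blocks none of these moves. We take the coordinates in order.

(i) *The coordinates $t_1,t_2$.* The tie $f_1=f_2$ blocks $t_j$, and $t_{3-j}$ is skipped.

(ii) *The registers.* These moves preserve the tie. We claim that register $i$ stops at content $W_i(\omega^k)$. Assume this for the earlier registers.

If $i\le d$, register $r-d+i$ has not yet moved and has content $\omega_i^k-M$. The wall (3.4b) then reads $w_i\le\omega_i^k$. If $i>d$, the two walls of gate $i$ together read $w_i\le W_i(\omega^k)$.

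The only other walls that decrease with $v_i$ are those of later gates and, when $i=r$, the wall (3.4d). Each wall (3.4a) is nonincreasing in all contents and is nonnegative at $W(\omega^k)$. By (4.1), it remains nonnegative during the move. The content $w_r$ rises from $-M$ to $\omega_d^{k+1}$, which leaves (3.4d) at $2-2\omega_d^{k+1}\ge0$. This proves the claim.

(iii) *The coordinates $s_1,s_2$.* These rise until the walls (3.4c) vanish. The tie is again preserved.

(iv) *The coordinates $p_1,p_2$.* If $j=1$, then $p_1$ rises until (3.4d) vanishes, and that wall blocks $p_2$. If $j=2$, then the tie blocks $p_1$, and $p_2$ rises until (3.4d) vanishes. In both cases, $f_{3-j}-f_j$ becomes $2-2\omega_d^{k+1}$.

(v) *The coordinate $\sigma$.* This decreases until $\varphi_j=\varphi_0$.

Thus $u^{k+1}$ is at rest with $\omega^k$. Over the whole iteration, $t$ has risen by 2, each register by at most $2M+2$, $s_1+s_2$ by 14, and $p_1+p_2$ by at most 8. Hence $\bar f$ has risen monotonically by at most $\Gamma$ and has stayed negative. From the trial point onward, we therefore have $f_j\le\bar f<0=f_{n+1}<f_n$. This justifies disregarding the last two columns.

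In a further pass, $t_j,s_1,s_2$ would be blocked by (3.4c), and $p_1,p_2$ by (3.4d). A register $i>d$ would be blocked by a wall of its own gate, and a register $i\le d$ by the wall $-w_i-w_{d+i}$. Column 0 would block $\sigma$. ∎

**Lemma 4** (Step along the ridge). *Suppose that $z^k=\varphi_1(\pi^k)=\varphi_2(\pi^k)$ and $\bar f(u^k)=-\zeta\le-3$. Then the algorithm does not stop in iteration $k$. At the trial point, $f_1=f_2=f_n=0$, all $f_j$ are nonnegative, and $\varphi_0-\varphi$ is larger than at $\pi^k$. One pass then yields $z^{k+1}=z^*=2R/3$.*

*Proof.* Put $H=r+7$ and $\alpha=H/(\zeta^2+H)$, and consider

$$x=(1-\alpha)\,\frac{\nu_1^k+\nu_2^k}{2}+\alpha\,\nu_{n+1}^k=\big(\alpha\zeta,\ -(1-\alpha)\bar h,\ 1\big).$$

Its trial point is

$$\hat u=u^k+(\zeta/H)\bar h,\qquad \hat\sigma=\sigma^k-\zeta/H-1/\zeta.$$

By (3.5), $f_1=f_2=f_n=0$ there. The walls are nonnegative at $u^k$, since $\pi^k$ lies in the cell of column 1. Along $\bar h$, every content falls at the rate $M/2$, the walls (3.4b) are constant, and the other walls increase. Hence all $f_j(\hat u)\ge0$.

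The difference $\varphi_0-\varphi_1$ changes by $\zeta-3(\zeta/H+1/\zeta)$, which is positive because $H\ge10$ and $\zeta\ge3$. By Lemma 1, $x$ is the closest point, and the hinge is not column 0. Since $\|x\|>1$, the algorithm does not stop.

The tie with column $n+1$ blocks every move of $u$. Then $\sigma$ decreases until $-\sigma=b\cdot\hat u+2\sigma$. As $b\cdot\hat u=2R$, the new bound is $2R/3$, which is also an upper bound on $z^*$. ∎

**Theorem 2** (Simulation theorem). *Let $F$ be piecewise linear, and let its orbit satisfy (3.2). Let $N\ge2$ be an integer and $R\ge\Gamma N$. Run PSDA on the problem of Section 3 with exact closest points, $\varepsilon,\delta\in[0,1/2]$, arbitrary choices of hinges, and one or more passes per rotation.*

(a) *Every iteration $k\le\min\{N,T\}$ is reached, and the contents of the last $d$ registers at $u^k$ form the vector $\omega^k$.*

(b) *If $T\le N$, the algorithm stops in iteration $T+1$ with the bound $z^*=2R/3$.*

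(c) *For any $T$, the algorithm instead stops with the bound $z^*$ in iteration 4 if the rotation is omitted, and in iteration 2 if SP is solved to optimality.*

*Proof.* The point $u^1=0$ is at rest with $\omega^0$, and all walls are nonnegative there. Hence $z^1=-R-1=\varphi_1(0)$, and $f_2(0)=f_1(0)+2$. Induction using Lemma 3 proves (a), together with

$$\bar f(u^k)\le-(N-k+1)\Gamma.$$

If $T\le N$, iteration $T-1$ ends with $f_1=f_2\le-\Gamma$. Lemma 4 then gives $z^{T+1}=z^*$, and iteration $T+1$ finds $\bar x=0$. This proves (b).

Now omit the rotation. Then $\pi^2$ is the trial point of Lemma 2, and $\pi^3$ is the trial point of Lemma 4. The height of column 0 starts at $R+1$ and increases in both iterations. Denote its value at $\pi^3$ by $\chi>3$, and put $\alpha=3/(\chi^2+9)$. The point

$$x=\alpha(\nu_0^3+\nu_n^3)+(1-2\alpha)\nu_{n+1}^3=(\alpha\chi,\ 0,\ 1-3\alpha)$$

has the trial point $(u^3,\sigma^3-\chi/3)$, where columns $0,1,2,n,n+1$ are all minimizers. Hence $x$ is the closest point, and $z^4=2R/3=z^*$. Since $\|x\|^2=\chi^2/(\chi^2+9)>1/2$ and the gain is $\chi/3>1$, the algorithm stops only in iteration 4.

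The optimal vector just found lies in the cells of both columns 1 and 2. An optimal rotation therefore attains $z^*$ in the first iteration, and (c) follows. ∎

REMARK 1. The point $\hat u$ of Lemma 4 is dual feasible for (1.1), so the $n$th unit vector is optimal for that problem. Thus $Q=2$ is twice the sum of an optimal solution, as in the experiments of Sherali *et al.* (1997).

REMARK 2. Part (a) extends to inexact routines under a different start. Take the initial weights $\lambda_1=3/4$ and $\lambda_2=1/4$, and break ties in favor of column 1. The original algorithm passes its current weights to the next closest point call. For $k<\min\{N,T\}$, these weights already represent the closest point. Every routine that never increases the norm of its starting point therefore produces the same iterates, whatever the value of $\mu$.

## 5. Predicting the number of iterations.

We use the tape encoding of Siegelmann and Sontag (1995), and include the short argument for completeness.

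**Lemma 5.** *The configurations of a one-tape Turing machine with alphabet $\{0,1\}$ can be encoded in a cube $[0,1]^d$ so that a piecewise linear map performs each step. The last coordinate indicates the halting state, and initial configurations have rational codes computable in polynomial time.*

*Proof.* Encode a half-tape $e_1e_2\dots$ by $q=\sum_i(2e_i+1)4^{-i}$, with 0 as the blank symbol. Then $e_1=\min\{1,\max\{0,4q-2\}\}$. Deleting $e_1$ gives $4q-2e_1-1$, and prefixing a symbol $e$ gives $(q+2e+1)/4$.

A configuration is encoded by its two half-tapes and the indicator vector of its state, with the halting state last. Its *type* consists of the state and the two leading symbols. On each nonhalting type, a step is an affine map. The number of the three items in which a configuration differs from a given type is a piecewise linear function of its code.

Subtract a large constant times this number from every component of the affine map of that type. On the codes of all other types, the result is then negative. The componentwise maximum over the types is the required map. ∎

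Fix a universal machine $\mathcal U$ of this kind that simulates other machines with polynomial overhead (see Arora and Barak, 2009) and always makes at least two steps. Let $F$ be its map, and let $(A,b)$ be the resulting system, with $Q=2$. Fix any tolerances in $[0,1/2]$, any rule for choosing hinges, and any positive number of passes. Write $K(c)$ for the number of iterations of PSDA with exact closest points.

**Theorem 3** (Hardness on a fixed system). *For this system there is a constant $\kappa>0$ such that the following hold.*

(a) *For every fixed $\theta\in(0,1)$, it is EXPTIME-hard to distinguish rational cost vectors with $K(c)\le\rho^\theta$ from those with $K(c)\ge\kappa\rho$, where $\rho$ is large enough that $\rho^\theta<\kappa\rho$.*

(b) *Given a rational vector $c^0$, it is undecidable whether $K(c^0+Rc^1)$ remains bounded as $R\to\infty$.*

*Proof.* (a) Take a language in EXPTIME and a word of length $l$. In polynomial time we can prepare an input on which $\mathcal U$ halts within $2^{P(l)}$ steps if the word belongs to the language, and never halts otherwise. Here $P$ is a polynomial.

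Choose $N\ge2^l$ with polynomially many bits such that $N^\theta\ge2^{P(l)}+1$. Form the costs (3.7) with $R=\Gamma N$, which takes polynomial time. Since $c^0$ is bounded on the cube, taking $N$ above a fixed constant also ensures that $\rho=3\Gamma N+1$ and $\rho^\theta<\kappa\rho$, where $\kappa=1/(4\Gamma)$.

If the machine halts, Theorem 2(b) gives $K(c)=T+1\le N^\theta\le\rho^\theta$. Otherwise, Theorem 2(a) gives $K(c)\ge N\ge\kappa\rho$.

(b) Take $c^0=c^0(\omega^0)$, where $\omega^0$ encodes an input of $\mathcal U$. If the machine halts after $T$ steps, the count is $T+1$ for all $R\ge\Gamma T$. Otherwise, it is at least $\lfloor R/\Gamma\rfloor$ for all $R\ge2\Gamma$. Boundedness is thus equivalent to halting. ∎

**COROLLARY 1.** *Let $\langle c\rangle$ denote the bit length of $c$. There is no function $U$ computable in polynomial time, together with a constant $a\ge1$, such that*

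$$K(c)\le U(c)\le\big(K(c)+\langle c\rangle\big)^a\qquad\text{for all rational }c.$$

*Proof.* Use the reduction above with $\theta=1/(2a)$. On its instances, $\langle c\rangle$ is bounded by a polynomial in $\log\rho$. For sufficiently large $N$, we would therefore have $U(c)<\kappa\rho$ exactly when the machine halts. This gives P = EXPTIME, contrary to the time hierarchy theorem. ∎

REMARK 3. Undecidability does not depend on long fractions. A two-counter machine is also given by a piecewise linear map, since $\min\{1,q\}$ tests whether a counter $q$ is nonzero. Its gates can be taken integral, and its counters change by at most one per step. Applying Theorem 2 to a universal two-counter machine (Minsky, 1967) gives Theorem 3(b) for another fixed system, with integer $c^0$ and integer $R$.

## 6. Repeated rotation of a single hyperplane.

Theorem 1(b) suggests improving the heuristic by repeating its passes, with the same hinge, in the hope of solving SP. Our last result shows that success cannot be decided in advance.

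**Theorem 4** (Repeated passes). *There is a fixed integer pair $(A',b')$, with $Q=2$ and LP feasible, having the following property. Given rational costs, take the exact closest point and any hinge in the first iteration, and repeat the passes indefinitely. It is undecidable whether they converge to an optimal solution of SP. It is also undecidable whether they come to a standstill after finitely many passes.*

*Proof.* We modify Section 3, using the map $F$ of the machine $\mathcal U$. There are now $r+2$ registers $v_0,\dots,v_{r+1}$, each with coefficient 1 in $h_1$ and $h_2$. Put $\xi_i=\xi_i^0+v_i-t$, where

$$\xi_0^0=-\tfrac34,\qquad \xi_i^0=W_i(\omega^0)-M\quad(1\le i\le r),\qquad \xi_{r+1}^0=-1.$$

Define the *scale* $\tau=-\xi_0$ and, for $\tau>0$, the contents $w_i=M+\xi_i/\tau$, $1\le i\le r$. Keep the walls (3.4c), replace (3.4d) by $4t-p_1-p_2$, and replace (3.4a) and (3.4b) by

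$$\tau\big(L_{il}(w)-w_i\big)\quad(d<i\le r),\qquad \tau\Big(\frac{w_{r-d+i}+M}{2}-w_i\Big)\quad(i\le d),\tag{6.1a}$$

$$\xi_{r+1}/2-\xi_0,\qquad \xi_0-\tau w_r-\xi_{r+1}.\tag{6.1b}$$

When expanded, all the functions (6.1) are homogeneous and linear in $\xi$. Form the columns as in (3.6), except that $f_n=2-f_1-f_2$. Take $b'=h_1+h_2$ and

$$R=26+\sum_{i=0}^{r+1}(2-\xi_i^0).$$

Only the costs depend on $\omega^0$. The $n$th unit vector is feasible, so $z^*\le(2R+2)/3$.

*The registers.* Let $S(\tau,\omega)$ be the position with $\xi_0=\xi_{r+1}=-\tau$ and $w=W(\omega)$. Consider a pass from $S(\tau,\omega^{k-1})$, where $1\le k<T$. All walls (6.1) are nonnegative there.

Raising $\xi_0$ to $-\tau/2$ makes the first wall of (6.1b) vanish, and changes the contents to

$$2W_i(\omega^{k-1})-M<W_i(\omega^k).$$

The other walls (6.1) are positive at this endpoint. By linearity, the move is feasible and stops exactly there.

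As in part (ii) of the proof of Lemma 3, registers $1,\dots,r$ next acquire the contents $W(\omega^k)$, now at scale $\tau/2$. This leaves the second wall of (6.1b) at $(\tau/2)(1-\omega_d^{k+1})$, and $\xi_{r+1}$ rises by that amount. If $k+1<T$, the pass therefore ends at $S(\tau/2,\omega^k)$. If $k+1=T$, both walls (6.1b) vanish, and every register is blocked from then on.

The initial vector $\xi^0$ is the midpoint of the first move from $S(1,\omega^0)$. Hence all walls (6.1) are positive at $\xi^0$, and the passes from $\xi^0$ follow the sequence just described.

*The other coordinates.* Disregard columns $n$ and $n+1$ for the moment. The move to $\hat u$ leaves $\xi$ unchanged, so Lemma 2 applies, with $r+2$ in place of $r$, and the hinge is $j\in\{1,2\}$. As in Lemma 3, column 0 blocks no move of $u$, and the first pass ends with

$$t=2,\qquad s_1+s_2=14,\qquad p_1+p_2=8,\qquad f_{3-j}-f_j=2.$$

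The coordinates $t_i,s_i,p_i$ never move again.

Let $u^\infty$ be the point with these six coordinates and $\xi=0$. All walls vanish there, and our choice of $R$ gives $\bar f=1$ and $f_j=f_n=0$. Every point visited satisfies $u\le u^\infty$, with strict inequality in $v_0$. Hence $f_j<0<f_n$ throughout, and columns $n$ and $n+1$ never interfere.

After each pass, the move of $\sigma$ gives $\varphi=(b'\cdot u+2f_j(u))/3$. At $u^\infty$ this expression equals $(2R+2)/3$. Thus $u^\infty$, with the corresponding $\sigma$, solves SP, and every point visited has a smaller value.

If the machine never halts, every pass halves the scale, and the passes converge to this optimum. If it halts, they come to a standstill short of the optimum. A decision procedure for either question would therefore solve the halting problem. ∎

In summary, with exact closest points, the linear dependence on the cost range in Theorem 1(c) cannot be improved for the Gauss–Seidel rotation, and no efficiently computable bound follows the true iteration count to within a polynomial. Omitting the rotation, or performing it optimally, restores a bound that is independent of the costs. These are worst-case results, and they do not conflict with the good performance that Sherali *et al.* (1997) observed on random problems. We have not determined whether Theorem 3 holds for a particular inexact routine, such as the one in their experiments, run from the default starting weights.
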